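\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of asymptotic optimality for opinion shaping by reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who wants to move opinion in a social network must divide a budget among a few agents, often without knowing who listens to whom. Borkar and Reiffers-Masson proposed an asynchronous two time scale algorithm that learns the allocation from observed interactions. Their main theorem states that it is almost surely asymptotically optimal, and their argument combines the general theories of two time scale, asynchronous and projected stochastic approximation. We give a short, complete proof that uses none of these theories. One elementary lemma on real sequences handles both time scales. On the fast scale it gives a linear inequality for the vector of limiting errors, which is solved by multiplying by a nonnegative matrix. On the slow scale it applies to the squared distance from the optimal set. The only probabilistic limit theorem needed is the convergence of $L^2$-bounded martingales. Three of the four additional stepsize conditions of the original theorem turn out to be unnecessary.
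\end{abstract}

\section{Introduction}

People imitate their neighbors, so persuading a few of them to save energy or take the bus can affect many others. How much to spend on each person depends on the pattern of influence in the network. This pattern is rarely known, even when individual interactions can be observed.

Borkar and Reiffers-Masson \cite{BR} study this problem for a society of stubborn, uncontrolled and controlled agents. In their algorithm, a fast iteration estimates the sensitivity of each opinion to each control. It updates only the entries of the agents that have just polled a neighbor, with stepsizes read from their local clocks. A slow iteration uses these estimates for projected gradient ascent. Theorem 1 of \cite{BR} asserts that the resulting allocations are asymptotically optimal with probability one.

The difficulty is that the estimates are noisy, are updated at different times, and chase a moving target. Our proof treats one agent at a time, so the clocks of different agents never have to be compared. Up to the terms of a convergent series, the target moves by an arbitrarily small fraction of the agent's own stepsize. The noise is another convergent series, and such series do not affect upper limits. The vector $L$ of limiting errors therefore satisfies
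\[
L\le AL+2\varepsilon\one,
\]
where $A$ is the substochastic matrix of the opinion dynamics. Since $(Id-A)^{-1}$ is nonnegative, $L=O(\varepsilon)$. The gradient error thus vanishes, and the rest is a deterministic computation.

\subsection{Organization and Main Results}

Section \ref{sec:related} reviews earlier proofs and the ideas we borrow. Sections \ref{sec:model} and \ref{sec:scheme} recall the model and the algorithms. Section \ref{sec:conv} contains three lemmas and the proof of Theorem 1, followed by the convergence of the two other schemes that \cite{BR} proposes for the concave problem. Section \ref{sec:general} extends the theorem to more general activation patterns, and Section \ref{sec:further} lists what the argument leaves open.

\section{Related works}\label{sec:related}

The model of \cite{BR} descends from that of DeGroot \cite{DeGroot} through the targeting problems of \cite{Bimp,Consent}. Two families of convergence arguments are relevant to its learning algorithm.

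The first compares the iterates with a differential equation. The proof outlined in \cite{BR}, which is the only one we know for this theorem, belongs here. It freezes the control by two time scale theory \cite[Section 6.1]{BorkarBook} and treats the fast iteration by the asynchronous theory of \cite{asyn}. It then obtains concavity by induction along value iteration and invokes the convergence of projected stochastic gradient ascent \cite[Chapter 10]{BorkarBook}. Perkins and Leslie \cite{PL} treat asynchrony and two time scales together through differential inclusions. Singh, Borkar and Moulines \cite{SBM} obtain rates for projected two time scale iterations with Lipschitz data and a global clock, using concentration bounds and the Skorokhod map.

The second family works with the discrete recursion directly. The closest predecessors of our fast time scale argument are Tsitsiklis \cite{Tsi} and Jaakkola, Jordan and Singh \cite{JJS}. They analyze asynchronous iterations coordinate by coordinate, for a fixed target and a contraction in a weighted maximum norm. Regehr and Ayoub \cite{RA} give an elementary proof for Q-learning, also with a fixed target, and Walton \cite{Walton} bounds the tracking error of temporal difference learning under polynomially decaying drift. Vidyasagar \cite{Vid} gives a martingale analysis of two time scale iterations that are synchronous and unprojected, with Lipschitz data and an exponentially stable equilibrium. In the present problem the gradient is merely continuous and the maximizer need not be unique.

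Our proof belongs to the second family, and its tools are classical. Lemma 1 is a variant of a well-known lemma on recursive inequalities \cite{Polyak,Xu}, combined with the standard device of absorbing a convergent series through its tails. The distance inequality for the slow iteration is the usual one for subgradient methods \cite{Polyak}. Section \ref{sec:general} uses a simple form of the Poisson equation decomposition \cite{BMP}. All of these are proved below. Our contribution is the reduction of the whole theorem to Lemma 1, by means of inequalities \eqref{clock} and \eqref{key}.

\section{Preliminaries and model}\label{sec:model}

The finite set $\SA$ of agents is partitioned into controlled agents $S$, stubborn agents $S_0$ and uncontrolled agents $S_1$. Agent $i$ polls agent $\ell$ with probability $p_{i\ell}$, where the stochastic matrix $P=[p_{i\ell}]$ is unknown to the planner. A stubborn agent keeps the opinion $h(i)\in[0,1]$. An uncontrolled agent copies the agent she polls. A controlled agent who receives the resource $u_i$ adopts the opinion $w_i(u_i)$ with probability $\alpha_i\in(0,1)$, and otherwise copies the agent she polls. Each $w_i:\mathbb{R}_+\to[0,1]$ is concave, increasing and continuously differentiable. We put $\alpha_i=0$ for $i\notin S$.

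Let $A_{i\ell}=(1-\alpha_i)p_{i\ell}$ for $i\notin S_0$ and $A_{i\ell}=0$ for $i\in S_0$. Let $W_i(u)$ equal $\alpha_iw_i(u_i)$ on $S$, $h(i)$ on $S_0$ and $0$ on $S_1$. The equilibrium mean opinions solve $x^*=W(u)+Ax^*$, that is,
\[
x^*(u)=GW(u),\qquad G:=(Id-A)^{-1}.
\]
As in \cite{BR}, the existence of this inverse is part of the definition of the problem. We assume nothing else about the network. Since $A$ is substochastic,
\begin{equation}\label{G}
G=\lim_{t\uparrow1}(Id-tA)^{-1}=\lim_{t\uparrow1}\sum_{m\ge0}t^mA^m=\sum_{m\ge0}A^m\ \ge\ 0.
\end{equation}
Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm.

\textbf{Optimization problem:} Given a budget $M>0$, maximize
\[
F(u):=\sum_{i\in\SA}x_i^*(u)\qquad\text{over}\qquad U:=\Big\{u\in\mathbb{R}_+^S:\ \sum_{j\in S}u_j\le M\Big\}.
\]
We write $F^*$ for the maximum, $U^*$ for the set of maximizers, and $\Gamma$ for the Euclidean projection onto $U$. Recall that $\Gamma$ is nonexpansive and fixes the points of $U$.

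\section{Reinforcement learning scheme}\label{sec:scheme}

\subsection{Equivalent Markov chain}

Consider a walk that stops on reaching $S_0$. At any other agent $i$, it stops with probability $\alpha_i$ and otherwise moves according to $P$. By \eqref{G}, the probability that the walk started at $i$ stops at $j\in S$ is $H_{ij}:=G_{ij}\alpha_j$. From $G=Id+AG$ we get
\begin{equation}\label{H}
H_{ij}=\alpha_i\delta_{ij}+\sum_{\ell}A_{i\ell}H_{\ell j},
\end{equation}
and in particular $H_{ij}=0$ for $i\in S_0$. Expanding $x^*=GW$ gives
\begin{equation}\label{F}
F(u)=\text{const}+\sum_{j\in S}\sum_{i\in\SA}H_{ij}w_j(u_j),\qquad
\frac{\partial F}{\partial u_j}(u)=\sum_{i\in\SA}H_{ij}w_j'(u_j).
\end{equation}
As $H\ge0$, the function $F$ is concave and continuously differentiable. Hence $U^*$ is nonempty, compact and convex.

\subsection{First algorithm}

At step $k$ a random set $Z_k$ of agents is activated, and each $i\in Z_k$ polls an agent $\widetilde Z_k^i$. Let $\F_k$ be the $\sigma$-field of the history before step $k$. We assume that for some $q>0$ and all $i\notin S_0$, $\ell\in\SA$ and $k\ge0$,
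\begin{align}
q_i(k):=\Pr(i\in Z_k\mid\F_k)&\ge q,\label{act}\\
\Pr(\widetilde Z_k^i=\ell\mid\F_k,Z_k)&=p_{i\ell}\quad\text{on }\{i\in Z_k\}.\label{poll}
\end{align}
The model of \cite[Section III]{BR} has constant activation probabilities $q_i(k)=q_i$. Single-agent updates and fully synchronous updates are both included, and no independence between agents is required.

The deterministic stepsizes $a(k),b(k)>0$ satisfy
\begin{equation}\label{steps}
\begin{gathered}
\sum_ka(k)=\sum_kb(k)=\infty,\qquad\sum_k\big(a(k)^2+b(k)^2\big)<\infty,\qquad\frac{b(k)}{a(k)}\to0,\\
a(k+1)\le a(k)\quad\text{for all large }k.
\end{gathered}
\end{equation}
These are (7) and condition 1) of \cite[Section IV-B]{BR}. We do not need conditions 2)--4) there. The local clock and the effective stepsize of agent $i$ are
\[
\nu(i,k):=\sum_{m=0}^kI\{i\in Z_m\},\qquad\gamma_i(k):=a(\nu(i,k))\,I\{i\in Z_k\}.
\]
Fix any $u(0)\in U$ and any initial values $\Psi_{ij}(0)$ for $i\notin S_0$, $j\in S$. Keep $\Psi_{ij}\equiv0$ for $i\in S_0$. For $i\notin S_0$ and $j\in S$, the algorithm is
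\begin{align}
\Psi_{ij}(k+1)&=(1-\gamma_i(k))\Psi_{ij}(k)+\gamma_i(k)\Big[\alpha_i\delta_{ij}w_j'(u_j(k))+(1-\alpha_i)\Psi_{\widetilde Z_k^ij}(k)\Big],\label{fast}\\
u(k+1)&=\Gamma\big(u(k)+b(k)g(k)\big),\qquad g_j(k):=\sum_{i\in\SA}\Psi_{ij}(k).\label{slow}
\end{align}

\subsection{Stochastic gradient scheme}\label{sec:sgd}

Here each step uses fresh walks to produce estimates $\eta_{ij}(k)$ of $H_{ij}$. In one version, $\eta_{ij}(k)$ is the indicator that the walk from $i$ stops at $j$. In the other, it is the conditional probability of this event given a path of the chain $P$ run until it hits $S_0$. Both lie in $[0,1]$ and have mean $H_{ij}$. The update is
\begin{equation}\label{sgd}
u(k+1)=\Gamma\big(u(k)+a(k)\hat g(k)\big),\qquad\hat g_j(k):=w_j'(u_j(k))\sum_i\eta_{ij}(k).
\end{equation}
The sum runs either over all $i\notin S_0$ or over one such $i$ chosen uniformly. By \eqref{F}, $\hat g(k)$ is bounded and has conditional mean $\kappa\nabla F(u(k))$, with $\kappa=1$ or $\kappa=1/|S\cup S_1|$ respectively.

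\subsection{An alternative learning scheme}\label{sec:alt}

When only $S^*=S\cup S_0$ is observed, each poll is relayed according to $P$ until it reaches $S^*$. The relay ends a.s., because the walk above has finite mean length by \eqref{G} and cannot stop in $S_1$. Let $p^*_{i\ell}$ be the probability that a poll by $i$ ends at $\ell$. The alternative scheme is \eqref{fast}--\eqref{slow} for the network $(S^*,p^*)$.\footnote{In displays (19)--(20) of \cite{BR}, most occurrences of $\Psi$ have one index. We use the two-index form, as Section VI of \cite{BR} does when it generalizes this scheme. With one index the recursion would estimate row sums of the Jacobian, whereas the gradient consists of column sums.} As in \cite{BR}, its objective is the restricted reward $\sum_{i\in S}x_i^*(u)$.

\section{Convergence analysis}\label{sec:conv}

We use the martingale convergence theorem in the following form \cite[Chapter 12]{Williams}: if $d_k$ is $\F_{k+1}$-measurable, $E[d_k\mid\F_k]=0$ and $\sum_kE[d_k^2]<\infty$, then $\sum_kd_k$ converges a.s. The first lemma shows why convergent series are harmless.

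\medskip
\noindent\textbf{Lemma 1} Suppose that real sequences satisfy, for all large $k$,
\[
x_{k+1}\le(1-\gamma_k)x_k+\gamma_ky_k+z_k,\qquad0\le\gamma_k\le1.
\]
If $\sum_k\gamma_k=\infty$ and $\sum_kz_k$ converges, then $\limsup_kx_k\le\limsup_ky_k$.

\noindent\textbf{Proof} Let $t_k=\sum_{m\ge k}z_m$, so that $t_k\to0$. Take any real $c>\limsup_ky_k$ and put $s_k=x_k+t_k-c$. For large $k$,
\[
s_{k+1}\le(1-\gamma_k)s_k+\gamma_k(y_k+t_k-c)\le(1-\gamma_k)s_k.
\]
The products of the factors $1-\gamma_k$ tend to $0$. Hence $\limsup_ks_k\le0$, that is, $\limsup_kx_k\le c$. \hfill$\Box$

\medskip
The second lemma supplies two such series, one for polling and one for activation. Write the polling noise in \eqref{fast} as
\[
\xi_{ij}(k):=\gamma_i(k)\Big[(1-\alpha_i)\Psi_{\widetilde Z_k^ij}(k)-\sum_\ell A_{i\ell}\Psi_{\ell j}(k)\Big].
\]

\noindent\textbf{Lemma 2} Let $i\notin S_0$ and $j\in S$.
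\begin{itemize}
\item[(a)] The iterates $\Psi_{ij}(k)$ are bounded by a deterministic constant $K$.
\item[(b)] The series $\sum_k\xi_{ij}(k)$ converges a.s.
\item[(c)] There is an a.s.\ convergent series $\sum_k\zeta_i(k)$ such that, for all large $k$,
\begin{equation}\label{clock}
q\,a(k)\le\gamma_i(k)+\zeta_i(k).
\end{equation}
In particular, $\sum_k\gamma_i(k)=\infty$ a.s.
\end{itemize}

\noindent\textbf{Proof} Each agent uses each stepsize $a(n)$ at most once. Hence $\sum_k\gamma_i(k)^2\le\sum_na(n)^2$, and there are at most $|\SA|\cdot\#\{n:a(n)>1\}$ steps at which some $\gamma_i(k)$ exceeds $1$.

(a) Let $K_k$ be the larger of $\max_{i,j}|\Psi_{ij}(k)|$ and $\max_j\max_{[0,M]}|w_j'|$. The bracket in \eqref{fast} is a convex combination of numbers in $[-K_k,K_k]$. So $K_{k+1}\le K_k$, except at the steps just counted, where $K_{k+1}\le(1+2\max_na(n))K_k$.

(b) By \eqref{poll}, the $\xi_{ij}(k)$ are martingale differences. By (a), $\sum_k\xi_{ij}(k)^2\le4K^2\sum_na(n)^2$.

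(c) The sequence $a$ is positive and eventually decreases to $0$, so $a(k+1)=\min_{n\le k+1}a(n)$ for large $k$. As $\nu(i,k)\le k+1$, this gives
\begin{equation}\label{local}
\gamma_i(k)\ge a(k+1)\,I\{i\in Z_k\}\qquad\text{for large }k.
\end{equation}
By \eqref{act}, inequality \eqref{clock} then holds with
\[
\zeta_i(k):=q\big(a(k)-a(k+1)\big)+a(k+1)\big(q_i(k)-I\{i\in Z_k\}\big).
\]
The first term telescopes, and the second is a martingale difference bounded by $a(k+1)$. \hfill$\Box$

\medskip
The rest of the proof is deterministic. We fix a sample path on which the finitely many series of Lemma 2 converge.

\medskip
\noindent\textbf{Lemma 3} For all $i\in\SA$ and $j\in S$, we have $\Psi_{ij}(k)-H_{ij}w_j'(u_j(k))\to0$.

\noindent\textbf{Proof} Fix $j$ and $\varepsilon>0$. Since $w_j'$ need not be Lipschitz, choose a polynomial $f$ with $|f-w_j'|\le\varepsilon$ on $[0,M]$. Put
\[
e_i(k):=\Psi_{ij}(k)-H_{ij}f(u_j(k)),\qquad L_i:=\limsup_k|e_i(k)|.
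\]
Each $L_i$ is finite by Lemma 2(a), and $L_i=0$ for $i\in S_0$. For $i\notin S_0$, equations \eqref{fast} and \eqref{H} give
\begin{align*}
e_i(k+1)={}&(1-\gamma_i(k))e_i(k)+\gamma_i(k)\Big[\sum_\ell A_{i\ell}e_\ell(k)+\alpha_i\delta_{ij}(w_j'-f)(u_j(k))\Big]\\
&+\xi_{ij}(k)+H_{ij}\big[f(u_j(k))-f(u_j(k+1))\big].
\end{align*}
Now $\|u(k+1)-u(k)\|\le b(k)\|g(k)\|$ and $g(k)$ is bounded, so the last term is $O(b(k))=o(a(k))$. For large $k$ its modulus is therefore at most $\varepsilon q\,a(k)$, which is at most $\varepsilon\gamma_i(k)+\varepsilon\zeta_i(k)$ by \eqref{clock}. Thus, for either fixed sign $\sigma=\pm1$ and all large $k$,
\[
\sigma e_i(k+1)\le(1-\gamma_i(k))\,\sigma e_i(k)+\gamma_i(k)\Big[\sum_\ell A_{i\ell}|e_\ell(k)|+2\varepsilon\Big]+\big[\sigma\xi_{ij}(k)+\varepsilon\zeta_i(k)\big].
\]
Lemma 1, applied for both signs, gives $L_i\le\sum_\ell A_{i\ell}L_\ell+2\varepsilon$. This also holds for $i\in S_0$, so
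\begin{equation}\label{key}
(Id-A)L\le2\varepsilon\one.
\end{equation}
Multiplying by $G\ge0$ yields $L\le2\varepsilon G\one$. Consequently
\[
\limsup_k\big|\Psi_{ij}(k)-H_{ij}w_j'(u_j(k))\big|\le2\varepsilon(G\one)_i+\varepsilon H_{ij},
\]
and $\varepsilon$ was arbitrary. \hfill$\Box$

\medskip
We can now prove the theorem of Borkar and Reiffers-Masson.

\medskip
\noindent\textbf{Theorem 1} Under \eqref{act}--\eqref{steps}, the algorithm \eqref{fast}--\eqref{slow} is asymptotically optimal: almost surely,
\[
\operatorname{dist}(u(k),U^*)\to0\qquad\text{and}\qquad F(u(k))\to F^*.
\]
In particular, $u(k)\to u^*$ a.s.\ if the maximizer $u^*$ is unique.

\noindent\textbf{Proof} Let $D(u)=\operatorname{dist}(u,U^*)^2$, let $v(k)$ be the point of $U^*$ nearest to $u(k)$, and put
\[
r(k):=2\big\langle g(k)-\nabla F(u(k)),\,u(k)-v(k)\big\rangle+b(k)\|g(k)\|^2.
\]
Concavity gives $\langle\nabla F(u(k)),u(k)-v(k)\rangle\le F(u(k))-F^*$. Since $\Gamma$ is nonexpansive,
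\begin{align*}
D(u(k+1))&\le\|u(k)+b(k)g(k)-v(k)\|^2\\
&\le D(u(k))-2b(k)\big(F^*-F(u(k))\big)+b(k)r(k).
\end{align*}
Fix $\varepsilon>0$. There is $c>0$ such that $2(F^*-F)\ge c(D-\varepsilon)$ on $U$. Indeed, this is trivial where $D<\varepsilon$, and $(F^*-F)/D$ is positive and continuous on the compact set $\{u\in U:D(u)\ge\varepsilon\}$. Hence
\begin{equation}\label{dist}
D(u(k+1))\le\big(1-cb(k)\big)D(u(k))+cb(k)\varepsilon+b(k)r(k).
\end{equation}
By Lemma 3 and \eqref{F}, $g(k)-\nabla F(u(k))\to0$, so $r(k)\to0$. Lemma 1, with $\gamma_k=cb(k)$, $y_k=\varepsilon+r(k)/c$ and $z_k=0$, gives $\limsup_kD(u(k))\le\varepsilon$. Thus $D(u(k))\to0$, and $F(u(k))\to F^*$ by uniform continuity. \hfill$\Box$

\medskip
\noindent\textbf{Corollary 1} Almost surely, the stochastic gradient iterates \eqref{sgd} converge to $U^*$, and the iterates of the alternative scheme converge to the set of maximizers of the restricted reward.

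\noindent\textbf{Proof} For \eqref{sgd}, put $b(k)=\kappa a(k)$ and $g(k)=\hat g(k)/\kappa$. The derivation of \eqref{dist} is valid for any directions $g(k)$. Here $b(k)r(k)$ is a martingale difference of size $O(b(k))$ plus a term $O(b(k)^2)$, with deterministic constants, so its series converges a.s. Apply Lemma 1 with $y_k=\varepsilon$ and $z_k=b(k)r(k)$.

For the alternative scheme, note that $x_m^*=\sum_\ell p_{m\ell}x_\ell^*$ for $m\in S_1$. Iterating this identity along the relay, which ends a.s., gives
\[
x_i^*=\alpha_iw_i(u_i)+(1-\alpha_i)\sum_{\ell\in S^*}p^*_{i\ell}x_\ell^*,\qquad i\in S.
\]
The analogue $A^*$ of $A$ for the network $(S^*,p^*)$ has all row sums below $1$, so $Id-A^*$ is invertible. The equilibrium of that network is therefore the restriction of $x^*$ to $S^*$, and its total reward is the restricted reward plus a constant. Apply Theorem 1 to that network. \hfill$\Box$

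\section{A more general model}\label{sec:general}

Assumption \eqref{act} was used only to obtain \eqref{clock}. It can be replaced by the weaker assumption that mean waiting times are bounded: for some constant $T$, every $i\notin S_0$ and every $k$,
\[
T_k:=E\big[\min\{n\ge1:i\in Z_{k+n-1}\}\,\big|\,\F_k\big]\le T.
\]
This covers round robin updates. It also covers updates along a single trajectory $\{Y_k\}$ of $P$, with $Z_k=\{Y_k\}$ and polled agent $Y_{k+1}$, when $P$ is irreducible and the trajectory continues through $S_0$.

To prove \eqref{clock} in this setting, fix $i$ and write $\chi_k=I\{i\in Z_k\}$. Conditioning on one step gives $T_k=1+E[(1-\chi_k)T_{k+1}\mid\F_k]$. So $d_k:=1+(1-\chi_k)T_{k+1}-T_k$ is a bounded martingale difference, and
\[
1=\chi_kT_{k+1}+(T_k-T_{k+1})+d_k.
\]
Multiplying by $a(k+1)$ and using \eqref{local}, we obtain for large $k$
\[
a(k)\le T\gamma_i(k)+\big(a(k)-a(k+1)\big)+a(k+1)(T_k-T_{k+1})+a(k+1)d_k.
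\]
The last three terms have a.s.\ convergent series, by telescoping, Dirichlet's test and martingale convergence respectively. This is \eqref{clock} with $q=1/T$, and Theorem 1 follows as before.

\section{Further directions}\label{sec:further}

\noindent\textit{Rates:} Passing to upper limits discards quantitative information. A rate would require bounds on the tails of the series in Lemma 2, on the continuity of the $w_j'$, and on the growth of $F^*-F$ away from $U^*$. It would be interesting to compare the outcome with the rates in \cite{SBM}.

\noindent\textit{Control-dependent susceptibility:} Section VI of \cite{BR} discusses a separate model, outside the scope of its Theorem 1, in which $\alpha_i$ depends on $u_i$. The reward is then no longer concave in general, so \eqref{dist} is unavailable. We have not treated that model or its annealing scheme.

\end{document}
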